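# A Short Proof of a Corrected Error Bound for Low-rank Matrix Recovery with Unknown Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of a matrix $M=[A,B]$ from a noisy copy of $[A,\tilde PB]$, where the permutation $\tilde P$ is hidden. The main theorem of Tang, Chang, Ye and Zha (arXiv:2110.07959) bounds the number of rows that nuclear norm minimization mismatches. We show that this theorem is false as stated: under its hypotheses, no estimator meets the bound, even in rank one. We then prove the same bound, in every rank, with the same constants and a smaller failure probability, after changing one hypothesis. The entrywise separation required of the singular vectors is instead required of a single vector, their weighted root mean square. The proof uses only the triangle inequality, Markov's inequality, and the fact that the nuclear norm dominates the trace.

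## 1 Introduction

Two data sets that describe the same individuals often list them in different orders. If the correctly aligned data have low rank, one can try to restore the alignment by making the joined matrix as close to low rank as possible.

Let $A\in\mathbb R^{n\times m_A}$ and $B\in\mathbb R^{n\times m_B}$ be nonzero, and let $\mathcal P_n$ be the set of $n\times n$ permutation matrices. We observe
$$M_o=[A_o,B_o]=[A,\tilde PB]+W,\tag{1}$$
where $\tilde P\in\mathcal P_n$ is unknown and $W$ has independent $\mathcal N(0,\sigma^2)$ entries. Tang et al. [1] call this problem **M**atrix **R**ecovery with **U**nknown **C**orrespondence (**MRUC**), and they propose the estimator
$$P^*\in\arg\min_{P\in\mathcal P_n}\|[A_o,PB_o]\|_*.\tag{2}$$

**Relationship to unlabeled sensing.** For noiseless regression with shuffled rows, Pananjady, Wainwright and Courtade [2] recover the permutation by sorting leverage scores, assuming that these are distinct. Our replacement hypothesis is a quantitative version of their condition, with the scores weighted by the singular values.

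**Related works.** Yao, Peng and Tsakiris [3] study when rank minimization identifies permuted data. For the estimator (2), the only error analysis we know is that of [1]. It combines a duality bound, two perturbation lemmas, and a tail bound for the operator norm of a Gaussian matrix. We keep its plan of comparing the objective at $P^*$ with the objective at the truth, but use none of its lemmas. All our statements about [1] refer to the arXiv text; we have not checked them against the later conference version.

Some ingredients are classical. Comparing positive matrices through their diagonals is standard in quantum information [4]. The block inequality used for Proposition 2 is an instance of one by Bhatia and Kittaneh [5], and our counterexamples use Le Cam's two-point argument. We prove what we need of each.

**Contributions of this work.** Theorem 1 of [1] cannot be proved as printed, and we give two counterexamples with different causes (Proposition 1). Our main result is a short proof of its full conclusion under a corrected separation hypothesis (Theorem 1). We also show what the same argument gives when the original hypothesis is kept (Proposition 2).

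**Outline.** Section 2 states the results and Section 3 concludes. All proofs are in Appendix A.

**Notations.** We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for the Euclidean or operator norm. Entries are written $u(j)$ and $X(i,j)$. The ranks of $M=[A,B]$, $A$ and $B$ are $r$, $r_A$ and $r_B$. We put $m=m_A+m_B$ and
$$T=\min\{r_A,r_B\},\quad L=\max\{n,m\},\quad D=\|A\|_*+\|B\|_*,\quad N=\max\{\|A\|_*,\|B\|_*\}.$$
The error $d_H$ is the Hamming distance between the permutations of $P^{*\top}$ and $\tilde P$. Equivalently, it is the number of indices moved by $P^*\tilde P$.

## 2 Matrix Recovery via the Nuclear Norm

**What does the original theorem assert?** Fix singular value decompositions
$$A=\sum_{i=1}^{r_A}\sigma_A^iu_A^iv_A^{i\top},\qquad B=\sum_{i=1}^{r_B}\sigma_B^iu_B^iv_B^{i\top},$$
and let the singular values beyond the rank be zero. The hypotheses of [1] are as follows.

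**Assumption 1.** $|\sigma_A^i-\sigma_B^i|\le\epsilon_1$ for $i=1,\dots,r$.

**Assumption 2.** $\|u_A^i-u_B^i\|\le\epsilon_2$ for $i=1,\dots,T$.

**Assumption 3.** $|u(j)-u(k)|\ge\epsilon_3>0$ for all $j\ne k$ and all $u\in U=\{u_A^i,u_B^i:i\le T\}$.

There are also three size conditions,
$$\epsilon_1\le\frac D{4r},\qquad \epsilon_2\le\min\Big\{\frac1{2\sqrt{2T}},\frac{\sqrt2D}{2N}\Big\},\qquad \sigma\le\frac D{16L^2}.\tag{3}$$
(In these conditions and in its proof, [1] prints $M$ for the scalar $D$.) We abbreviate
$$\Delta=(2+\sqrt2)\epsilon_1r+\sqrt2\epsilon_2N+2\sqrt{2DL\sigma},\qquad \beta=\frac{\sqrt2D}{D+\Delta}-\sqrt T\epsilon_2.$$

**Claim** ([1, Theorem 1]). *Under Assumptions 1, 2, 3 and conditions (3), with probability at least $1-2e^{-D/(8L\sigma)}$,*
$$d_H\le\frac2{\epsilon_3^2}\,(2-\beta^2).\tag{4}$$

**Why a correction is needed.** Take $A=u=(1,-1)^\top/\sqrt2$, $B=\pm u$ and $\sigma=10^{-3}$. All the hypotheses hold with $\epsilon_1=\epsilon_2=0$ and $\epsilon_3=\sqrt2$. The right side of (4) is below $0.32$, so the Claim promises exact recovery with probability at least $1-2e^{-125}$. But $B=u$ with its rows in place and $B=-u$ with its rows swapped give the same observation. The promise therefore fails for one of them.

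The failure persists for large $n$, and it is not only a matter of signs.

**Proposition 1.** *For every even $n$ and each $r\in\{1,2\}$, there are two instances of (1) of rank $r$, with the same dimensions and noise level, such that:*

1. *both satisfy the hypotheses of the Claim, which then asserts $d_H=0$ with probability at least $0.99$;*
2. *on at least one of them, any given estimator mismatches at least $n/2$ rows with probability at least $0.49$.*

*For $r=2$, each block has distinct nonzero singular values, and Assumption 3 holds even for the absolute values of the entries.*

**Remark 1.** The argument in [1] breaks at its Lemma 3. With $U_A,V_A,U_B,V_B$ the matrices of singular vectors, that lemma implies $\|[U_AV_A^\top,PU_BV_B^\top]\|<\sqrt2$ whenever $U_A=U_B$, $P\ne I_n$ and Assumption 3 holds. However, this norm equals $\sqrt2$ if the common column space contains some $z\ne0$ with $Pz=\pm z$. Such a $z$ always exists when $T\ge2$ and $P$ is a transposition, because $P$ fixes a hyperplane.

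**The corrected theorem.** Let $C\in\{A,B\}$ be a block with $\|C\|_*=N$, and define
$$S=\frac{(CC^\top)^{1/2}}N,\qquad w(j)=\sqrt{S(j,j)}=\Big(\sum_i\frac{\sigma_C^i}N\,u_C^i(j)^2\Big)^{1/2}.$$
The matrix $S$ is positive semidefinite with trace one, so $w$ is a unit vector. We impose the separation on $w$ alone.

**Assumption 3′.** $|w(j)-w(k)|\ge\epsilon_3>0$ for all $j\ne k$.

**Theorem 1.** *Under Assumptions 1, 2 and 3′, for every $W$, every solution of (2) satisfies*
$$d_H\le\frac{4+2\sqrt2}{\epsilon_3^2}\,\eta,\qquad\text{where}\quad \eta=\frac{\epsilon_1r+\epsilon_2N+\sqrt L\,\|W\|_F}{N}.\tag{5}$$
*If conditions (3) also hold, then (4) holds with probability at least $1-e^{-D/(8\sigma)}$.*

**Remark 2.** In particular, the Claim becomes true word for word once $w$ is added to the set $U$. Assumptions 3 and 3′ are not comparable: the example before Proposition 1 satisfies only the first, and $A=B=\operatorname{diag}(3,2,1)$ satisfies only the second. If $C$ has rank one, then $w$ is the entrywise absolute value of $u_C^1$.

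**What survives under the original assumptions.** With no separation hypothesis at all, the estimator still nearly preserves $S$. This yields a Hamming bound under Assumption 3 once the two obstructions of Proposition 1 are excluded.

**Proposition 2.** *Under Assumptions 1, 2 and conditions (3), with probability at least $1-e^{-D/(8\sigma)}$, the matrix $Q=P^*\tilde P$ satisfies*
$$\tfrac14\|S-QSQ^\top\|_*^2\le2-\beta^2.\tag{6}$$
*Suppose also that Assumption 3 holds, that $u_C^i$ is entrywise nonnegative for some $i\le T$, and that $\sigma_C^i/N$ is at distance at least $\gamma>0$ from the other $n-1$ eigenvalues of $S$. Then (6) implies (4) with its right side multiplied by $\gamma^{-2}$.*

**Remark 3.** If $C$ has rank one, we may take $\gamma=1$. Neither extra condition can be dropped. The rank-one instances of Proposition 1 have $\gamma=1$, and the rank-two instances with $n=2$ have nonnegative singular vectors.

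## 3 Conclusion

The hypotheses of [1, Theorem 1] do not determine the correspondence. The stated error bound is nevertheless valid once separation is imposed on the vector $w$, and it can then be read off the diagonal of $(CC^\top)^{1/2}$. Like the original statement, our results concern global solutions of (2) with all entries observed. They give no guarantee for an algorithm that solves (2) approximately.

## References

[1] Z. Tang, T.-H. Chang, X. Ye and H. Zha. Low-rank matrix recovery with unknown correspondence. arXiv:2110.07959, 2021. Conference version: UAI 2023, PMLR 216:2111–2122.

[2] A. Pananjady, M. J. Wainwright and T. A. Courtade. Denoising linear models with permuted data. arXiv:1704.07461, 2017.

[3] Y. Yao, L. Peng and M. C. Tsakiris. Unlabeled principal component analysis. NeurIPS, 2021.

[4] C. A. Fuchs and J. van de Graaf. Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Trans. Inform. Theory* 45:1216–1227, 1999.

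[5] R. Bhatia and F. Kittaneh. Norm inequalities for partitioned operators and an application. *Math. Ann.* 287:719–726, 1990.

## A Appendix

### A.1 Proofs of the Theoretical Results

***Proof of Proposition 1.*** Let $J\in\mathcal P_n$ reverse the order of the coordinates. Since $n$ is even, $J$ moves every index. Hence every permutation is at Hamming distance at least $n/2$ from $I_n$ or from $J$.

Consider two instances with $\tilde P=I_n$ and $\tilde P=J$ whose observation laws are at total variation distance $t$. For any estimator, the two probabilities of mismatching at least $n/2$ rows sum to at least $1-t$. So part 2 holds if $t\le0.02$.

All our instances have $\epsilon_1=\epsilon_2=0$ and $D\ge2$. The right side of (4) is then
$$\frac4{\epsilon_3^2}\Big(1-\big(1+2\sqrt{2L\sigma/D}\big)^{-2}\Big),$$
which tends to zero with $\sigma$. Thus conditions (3) and part 1 hold for all $\sigma$ below a threshold that depends only on $L$ and $\epsilon_3$.

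*Rank one.* Let $u$ be a unit vector proportional to $(2j-n-1)_{j=1}^n$. Its entries are distinct and $Ju=-u$. Take $A=u$, and take $(B,\tilde P)=(u,I_n)$ or $(-u,J)$. In both instances $u_A^1=u_B^1=u$ and $M_o=[u,u]+W$, so $t=0$.

*Rank two.* Let $u$ be the normalization of
$$(1,2,\dots,n-1,z)^\top,\qquad z=-\sum_{j=2}^{n/2}j(n+1-j),$$
and let $v=Ju$. The choice of $z$ gives $\langle u,v\rangle=0$. The entries of $u$ have distinct absolute values, since $z=0$ for $n=2$ and $|z|\ge2(n-1)$ for $n\ge4$. Let $\epsilon_3$ be the smallest gap between these absolute values.

For $\delta>0$, take $A=[(1+\delta)u,\,v]$, and take
$$(B,\tilde P)=\big([(1+\delta)u,\,v],\,I_n\big)\quad\text{or}\quad\big([v,\,(1+\delta)u],\,J\big).$$
Every block has singular values $1+\delta$ and $1$, with left singular vectors $u$ and $v$. Assumptions 1–3 therefore hold, and $\sigma$ can be fixed independently of $\delta$. The two values of $\tilde PB$ differ by $\delta[u,-v]$. So the two observation laws are Gaussian with the same covariance, and their means merge as $\delta\to0$. Hence $t\le0.02$ for small $\delta$. ∎

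***Proof of Theorem 1.*** We use one inequality, which is proved afterwards.

**Lemma 1.** *Let $X,Y$ be positive semidefinite $n\times n$ matrices of trace one. Put $x_j=\sqrt{X(j,j)}$, $y_j=\sqrt{Y(j,j)}$ and $h=\frac12\|x-y\|^2$. Then*
$$0\le h\le1\qquad\text{and}\qquad\|[X,Y]\|_*\ge\sqrt2+(2-\sqrt2)h.\tag{7}$$

*Step 1: make the two blocks equal.* Let $F_A,F_B\in\mathbb R^{n\times r}$ have columns $\sigma_A^iu_A^i$ and $\sigma_B^iu_B^i$, padded with zero columns. The $i$th column of $F_A-F_B$ has norm at most $\epsilon_1+\sigma_B^i\epsilon_2$. For $i\le T$ this is the triangle inequality. For $i>T$ one of the two columns is zero, and Assumption 1 suffices. Summing over the columns gives
$$\|F_A-F_B\|_*\le\epsilon_1r+\epsilon_2N.$$

Let $P\in\mathcal P_n$ and $Q=P\tilde P$. The matrix $[A_o,PB_o]-[A,QB]$ is a rearrangement of the entries of $W$, so its nuclear norm is at most $\sqrt L\|W\|_F$. Since $\|X\|_*$ depends only on $XX^\top$,
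$$\|[A,QB]\|_*=\|[F_A,QF_B]\|_*,\qquad \|[F_C,QF_C]\|_*=N\,\|[S,QSQ^\top]\|_*.$$
Finally, $[F_A,QF_B]-[F_C,QF_C]$ has nuclear norm $\|F_A-F_B\|_*$. Therefore
$$\Big|\,\tfrac1N\|[A_o,PB_o]\|_*-\|[S,QSQ^\top]\|_*\Big|\le\eta.\tag{8}$$

*Step 2: read the diagonal.* Now let $Q=P^*\tilde P$. The objective at $P^*$ is at most the objective at $\tilde P^\top$. Applying (8) to both gives
$$\|[S,QSQ^\top]\|_*\le\|[S,S]\|_*+2\eta=\sqrt2+2\eta.$$
Lemma 1, with $x=w$ and $y=Qw$, then yields
$$(\sqrt2-1)h\le\sqrt2\,\eta.\tag{9}$$
By Assumption 3′, each index moved by $Q$ contributes at least $\epsilon_3^2$ to $\|w-Qw\|^2=2h$. Hence $d_H\le2h/\epsilon_3^2$, and (5) follows.

*Step 3: match the constants.* Assume (3). A standard normal $g$ has $\mathbb E\,e^{g^2/4}=\sqrt2$, and $nm\le L^2\le D/(16\sigma)$. By Markov's inequality,
$$\Pr\big(\|W\|_F^2>D\sigma\big)\le2^{nm/2}e^{-D/(4\sigma)}\le e^{-D/(8\sigma)}.$$
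Outside this event, $N\ge D/2$ gives
$$\sqrt2\,\eta\le\frac{2\sqrt2\,\epsilon_1r+\sqrt2\,\epsilon_2N+2\sqrt{2DL\sigma}}D+\frac{\epsilon_2}{\sqrt2}\le\frac\Delta D+\frac{\epsilon_2}{\sqrt2}.$$
On $[0,1]$, the convex function $(1-h/2)^{-1/2}$ lies below its chord $1+(\sqrt2-1)h$. Combining this with (9), we obtain
$$\sqrt{2-h}\ \ge\ \frac{\sqrt2}{1+\Delta/D+\epsilon_2/\sqrt2}\ \ge\ \frac{\sqrt2D}{D+\Delta}-\epsilon_2\ \ge\ \beta.$$
The middle step uses $1/(a+b)\ge1/a-b$ for $a\ge1$ and $b\ge0$. Conditions (3) give $\Delta\le3D$ and $\sqrt T\epsilon_2\le\sqrt2/4$, so $\beta\ge0$. Squaring gives
$$h\le2-\beta^2,\tag{10}$$
and (4) follows from $d_H\le2h/\epsilon_3^2$. ∎

***Proof of Lemma 1.*** The vectors $x$ and $y$ are nonnegative unit vectors, so $h=1-\langle x,y\rangle\in[0,1]$.

For each $j$, apply a plane rotation to columns $j$ and $n+j$ of $[X,Y]$ so that the $(j,j)$ entry becomes $\sqrt{X(j,j)^2+Y(j,j)^2}$. These rotations act on disjoint pairs of columns and preserve the nuclear norm. The nuclear norm is at least the sum of the diagonal entries, so
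$$\|[X,Y]\|_*\ge\sum_j\sqrt{X(j,j)^2+Y(j,j)^2}=\sum_j\sqrt{x_j^4+y_j^4}.\tag{11}$$
With $c=2-\sqrt2$, we have the identity
$$a^4+b^4=(a^2+b^2-c\,ab)^2+2c\,ab\,(a-b)^2.$$
Hence $\sqrt{x_j^4+y_j^4}\ge x_j^2+y_j^2-c\,x_jy_j$. Summing over $j$ gives $\|[X,Y]\|_*\ge2-c(1-h)=\sqrt2+ch$. ∎

***Proof of Proposition 2.*** Put $E=S-QSQ^\top$ and $\tau=\frac12\|E\|_*\in[0,1]$. Let $p$ and $q$ be the diagonals of $S$ and $QSQ^\top$ in an orthonormal eigenbasis of $E$. Then $\sum_j(p_j+q_j)=2$ and $\sum_j|p_j-q_j|=2\tau$. This change of basis preserves $\|[S,QSQ^\top]\|_*$. By (11), the triangle inequality in $\mathbb R^2$, and concavity of the square root,
$$\|[S,QSQ^\top]\|_*\ge\sum_j\sqrt{\frac{(p_j+q_j)^2+|p_j-q_j|^2}2}\ge\sqrt{2+2\tau^2}\ge\sqrt2+(2-\sqrt2)\tau^2.$$
Thus (7) holds with $\tau^2$ in place of $h$. The derivation of (10) used no other property of $h$, and it did not use Assumption 3′. So $\tau^2\le2-\beta^2$ with the stated probability, which is (6).

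For the second assertion, let $u=u_C^i$, $\lambda=\sigma_C^i/N$ and $s=\langle u,Qu\rangle\in[0,1]$. Since $E$ is symmetric with trace zero, $\|E\|\le\tau$. Also $EQu=(S-\lambda I_n)Qu$, and the component of $Qu$ orthogonal to $u$ has squared norm $1-s^2$. Therefore
$$\tau^2\ge\|(S-\lambda I_n)Qu\|^2\ge\gamma^2(1-s^2)\ge\gamma^2(1-s)=\frac{\gamma^2}2\|u-Qu\|^2\ge\frac{\gamma^2\epsilon_3^2}2\,d_H.$$
Combining this with (6) completes the proof. ∎
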